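\documentclass[11pt,a4paper]{article}
\usepackage[left=2.4cm,right=2.4cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}[defn]{Theorem}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{qu}[defn]{Question}
\theoremstyle{definition}
\newtheorem{rem}[defn]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\one}{\mathbf{1}}

\title{Schmidt Ranks Violate Shearer-Type Consequences\\ of Strong Subadditivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

The logarithms of the Schmidt ranks of multipartite pure states, their R\'enyi-0 entropies, generate a convex cone. This cone is determined by \emph{Shearer-type} inequalities, which bound the value at one cut by a nonnegative combination of the values at other cuts. Classically, such an inequality holds for the logarithms of support sizes if and only if it holds for the Shannon entropy. For pure quantum states of up to five parties, every Shearer-type inequality for the von Neumann entropy is known to hold for log-ranks as well.

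I show that this transfer from entropy to rank fails for every number of parties from fourteen on. An explicit Shearer-type inequality that follows from strong subadditivity and purity alone is violated by the Schmidt ranks of an explicit family of states. For these numbers of parties the rank cone is therefore not generated by direct sums of states with flat marginal spectra, nor by coordinatewise maxima of any family of symmetric submodular functions.

At a single cut the discrepancy can be exponential when the number of parties grows. For each $m\ge3$ and all sufficiently large $k$, there is a state of $4m+2$ parties that has log-rank at most $k\log(3m+3)$ across one cut, while strong subadditivity, applied to its log-ranks across $2m+2$ other cuts, would require at least $6mk/5$. The states are Slater determinants projected locally to approximate half filling. The same construction gives an inner bound on the rank cone for any number of parties.

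\section{Introduction}

\subsection{Motivation}

A pure state of $n$ parties has a Schmidt rank $r_L$ for every bipartition $L|L^c$. Which linear inequalities constrain the numbers $\log r_L$? Linden, Mosonyi and Winter \cite{LMW} showed that the R\'enyi entropies of order $\alpha\in(0,1)\cup(1,\infty)$ obey no homogeneous linear inequality except nonnegativity. As Majenz points out in his study of the quantum entropy cone \cite[Section 5.1]{Majenz}, this leaves two cones to be understood: that of the von Neumann entropy and that of the rank. This paper is about the relation between them.

\paragraph{} In the classical world the relation is simple. Let $\mathcal A$ be a subset of a product of finite sets and write $\mathcal A_L$ for its projection to the coordinates in $L$. For coefficients $a_L\ge0$,
\begin{equation}\label{classical}
 |\mathcal A_I|\le\prod_L|\mathcal A_L|^{a_L}\ \text{ for all }\mathcal A
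 \quad\Longleftrightarrow\quad
 H(X_I)\le\sum_La_LH(X_L)\ \text{ for all }X .
\end{equation}
To pass from entropies to sizes, keep one point of $\mathcal A$ above each point of $\mathcal A_I$ and let $X$ be uniform on the points kept. This makes the marginal on $I$ flat without enlarging any projection. It is how Shearer's lemma \cite{CGFS} yields bounds in combinatorics. The other implication follows by taking $\mathcal A$ to be a type class, as in the theorem of Chan and Yeung \cite{CY} and its reformulation in \cite[Chapter 7]{Majenz}.

\paragraph{} The known results on Schmidt ranks suggest that the first of these implications has a quantum version. Cadney, Huber, Linden and Winter \cite{CHLW} proved rank inequalities by flattening the spectrum of one party with a local filter and then applying strong subadditivity. They conjectured the four-party inequality $r_{AB}\le r_{AC}\,r_{BC}$, whose entropic version holds, and Song, Chen, Sun and Hu \cite{SCSH} proved it. Shearer's inequality for fractional partitions holds for ranks by a theorem of Gromov \cite{Gromov}. Most recently, Cohen \cite{Cohen} determined the whole rank cone for five parties, using filters at two parties and strong subadditivity. He found that every point of this cone is a coordinatewise maximum of cut functions of weighted graphs, which are limits of rescaled entropy vectors of networks of Bell pairs. For $n\le5$ the following question thus has a positive answer.

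\begin{qu}\label{question}
Let $a_L\ge0$, and suppose that $S(I)\le\sum_La_LS(L)$ holds for the von Neumann entropies of all pure states of $n$ parties. Does $r_I\le\prod_Lr_L^{a_L}$ hold for all of them?
\end{qu}

Inequalities of this form describe the rank cone completely (Proposition \ref{maxhull}). A positive answer would follow if the rank cone were generated by direct sums of states with flat marginal spectra. These are the quantum analogues of type classes, and they are the states singled out by the analysis of extremal rays in \cite[Chapter 5]{Majenz}.

Ranks have long been known to violate strong subadditivity itself, but this has no bearing on Question \ref{question}. Strong subadditivity has two terms on its smaller side, so it can be violated by a direct sum in which each summand makes one of them large. An inequality with a single term on its smaller side cannot be violated in this way.

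\subsection{Goals and Results}

The goal of this paper is to decide Question \ref{question} for large $n$. The answer is negative, even for inequalities that follow from strong subadditivity and purity.

Fix an integer $m\ge3$. There are $4m+2$ parties, called $A_i,B_i,C_i,D_i$ for $1\le i\le m$, together with $E$ and $F$. Define
\begin{equation}\label{sets}
\begin{aligned}
 I&=\{A_1,\dots,A_m,C_1,\dots,C_m,E\}, & M_0&=\{E,F\}, & M_i&=\{A_i,B_i\},\\
 J&=M_1\cup\dots\cup M_m, & G_i&=\{A_i,B_i,C_i,D_i\}, && (1\le i\le m).
\end{aligned}
\end{equation}
With $\sd$ denoting symmetric difference, the inequality in question is
\begin{equation}\label{ineq}
 (m+1)\,f(I)\ \le\ f(J)+\sum_{i=1}^mf(G_i)+\sum_{i=0}^mf(I\sd M_i).
\end{equation}

\begin{thm}\label{main}
Let $m\ge3$. Inequality \eqref{ineq} holds for every symmetric submodular function $f$ with $f(\emptyset)=0$, and in particular for the von Neumann entropies of every pure state. There are pure states $\psi_k$ of the $4m+2$ parties such that, for $f(L)=\log r_L(\psi_k)$, the left side of \eqref{ineq} exceeds the right side by at least $k\Delta_m-o(k)$ as $k\to\infty$, where
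\begin{equation}\label{delta}
 \Delta_m=m\log\frac{64}{27}-\log\frac{(m+1)^{m+1}}{m^m}>0 .
\end{equation}
For $m=3$ there are fourteen parties and $\Delta_3=\log(1024/729)$.
\end{thm}

The other results can be grouped as follows.

\paragraph{The geometry of the cone.}
\begin{itemize}
\item Corollary \ref{nomodel} shows that for $n\ge14$ the rank cone is not contained in the closed cone generated, under sums and coordinatewise maxima, by all symmetric submodular functions. In particular, direct sums of flat states do not generate it.
\end{itemize}

\paragraph{The cost of flattening.}
\begin{itemize}
\item Corollary \ref{exponential} measures the failure at the cut $J$. For large $k$, suppose that a state has entropy at least $\log r_I(\psi_k)$ across $I$, and that its entropies do not exceed the log-ranks of $\psi_k$ at the cuts $G_i$ and $I\sd M_i$. Then its entropy across $J$ is at least $6mk/5$. The log-rank of $\psi_k$ there is at most $k\log(3m+3)$.
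\end{itemize}

\paragraph{An inner bound.}
\begin{itemize}
\item Theorem \ref{halffilling} assigns a point of the rank cone to every invertible matrix whose rows and columns are distributed among two disjoint groups of parties. At each cut, the usual log-rank $\mu+\nu$ of the associated Slater determinant is replaced by at most $(\mu+\nu)h\big(\mu/(\mu+\nu)\big)$, where $h$ is the binary entropy. The cut between rows and columns keeps its full log-rank.
\end{itemize}

Collins \cite{Collins} recently showed that simultaneous typicality fails for pure states of four parties. That obstruction concerns states close to a tensor power. Corollary \ref{exponential} constrains all states, whether or not they are related to $\psi_k$.

The construction uses two known ideas. One is the mode-by-mode Schmidt decomposition of a Slater determinant \cite{BR}. The other is to bound a rank by counting terms of restricted degree, as in the work of Croot, Lev and Pach \cite{CLP}. Alman and Williams \cite{AW} combined such a count with discarding rows and columns of atypical weight, and I do the same.

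\subsection{Overview}

Section \ref{background} introduces the cones and the facts about Slater determinants that are needed. Section \ref{sec:half} proves the inner bound. Section \ref{sec:violation} derives \eqref{ineq} and applies the inner bound to one explicit matrix. Section \ref{summary} lists what remains open.

\subsection{Conventions}

\begin{itemize}
\item Logarithms have base two, $0\log0=0$, and $[n]=\{1,\dots,n\}$.
\item Vector spaces are complex and finite-dimensional. A pure state is given by any nonzero vector, which is normalized before entropies are taken.
\item The number $n$ counts the parties of a pure state. By purification, the results can also be read as statements about mixed states of $n-1$ parties.
\item A \emph{cut} is an unordered pair $L|L^c$ with $\emptyset\ne L\ne[n]$. It is named by either of its sides.
\end{itemize}

\section{Mathematical Background}\label{background}

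\subsection{The Entropy Cone and the Rank Cone}

For $0\ne\psi\in\mathcal H_1\otimes\dots\otimes\mathcal H_n$, let $r_L(\psi)$ be the rank of $\psi$ viewed as a matrix with row indices from the parties in $L$ and column indices from those in $L^c$. Write $x_L(\psi)=\log r_L(\psi)$. The von Neumann entropy $S(L)$ of the marginal on $L$ satisfies $S(L)\le x_L(\psi)$. Call $\psi$ \emph{flat} if every marginal is proportional to a projector, so that $S(L)=x_L(\psi)$ for all $L$. Networks of Bell pairs and stabilizer states are flat.

\begin{defn}[Rank Cone, von Neumann Cone]
The \emph{rank cone} $\mathcal R_n$ is the closed convex cone generated by the vectors $x(\psi)$, over all local dimensions. The \emph{von Neumann cone} $\Xi^p_n$ consists of the functions $f:2^{[n]}\to\R$ with $f(\emptyset)=0$ that are symmetric and submodular:
\begin{equation}\label{submod}
 f(L)=f(L^c),\qquad f(K)+f(L)\ge f(K\cap L)+f(K\cup L).
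\end{equation}
\end{defn}

Both cones are regarded as sets of vectors indexed by cuts. Taking $K=L^c$ in \eqref{submod} shows that $f\ge0$. The entropy vector of every pure state lies in $\Xi_n^p$, by the Schmidt decomposition and strong subadditivity \cite{LR}.

\begin{lem}\label{triangle}
Every $f\in\Xi^p_n$ satisfies $f(K\sd L)\le f(K)+f(L)$.
\end{lem}
\begin{proof}
Submodularity for $K$ and $L^c$, together with symmetry, gives $f(K)+f(L)\ge f(K\setminus L)+f(L\setminus K)$. The last two sets are disjoint, and their union is $K\sd L$. Apply submodularity to them.
\end{proof}

\subsection{Shearer-Type Inequalities}

\begin{defn}[Shearer-Type Inequality]
A linear inequality is of \emph{Shearer type} if it is a positive multiple of $x_I\le\sum_{L}a_Lx_L$, where $I$ is a cut, the sum runs over the other cuts, and all $a_L\ge0$.
\end{defn}

For a closed convex cone $\mathcal C$ of nonnegative vectors, let $\mathcal C^{\max}$ be the smallest closed convex cone that contains $\mathcal C$ and is closed under coordinatewise maxima. The next proposition explains why these inequalities are the relevant ones for ranks. The direct sum argument in its second part is from \cite{CHLW,Cohen}.

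\begin{prop}\label{maxhull}
The cone $\mathcal C^{\max}$ consists of the nonnegative vectors that satisfy all Shearer-type inequalities valid on $\mathcal C$. Moreover, $\mathcal R_n^{\max}=\mathcal R_n$.
\end{prop}
\begin{proof}
Suppose that $x$ and $y$ satisfy a Shearer-type inequality, and that $x_I\ge y_I$. Then
\[
 \max(x_I,y_I)=x_I\le\sum_La_Lx_L\le\sum_La_L\max(x_L,y_L).
\]
So every Shearer-type inequality valid on $\mathcal C$ is valid on $\mathcal C^{\max}$.

Conversely, let $x\ge0$ satisfy all of them, and fix a cut $I$. Consider the convex cone
\[
 \mathcal C_I=\{z:\text{ some }y\in\mathcal C\text{ has }y_I\ge z_I\text{ and }y_L\le z_L\text{ for all cuts }L\ne I\}.
\]
A functional $c$ that is nonnegative on $\mathcal C_I$ is nonnegative on $\mathcal C$, and it has $c_I\le0$ and $c_L\ge0$ for $L\ne I$. It is therefore nonnegative at $x$. By separation, $x$ lies in the closure of $\mathcal C_I$. For each $\epsilon>0$ there is thus a vector $y^I\in\mathcal C$ with $y^I_I\ge x_I-\epsilon$ and $y^I_L\le x_L+\epsilon$ for $L\ne I$. Scaling it down if necessary, we may also assume $y^I_I\le x_I$. The coordinatewise maximum of the $y^I$ over all $I$ is within $\epsilon$ of $x$ in every coordinate. Hence $x\in\mathcal C^{\max}$.

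For the second statement, note that $x(\psi\otimes\phi)=x(\psi)+x(\phi)$. Any two points of $\mathcal R_n$ can therefore be approximated by points $x(\psi)/s$ and $x(\phi)/s$ with a common integer $s$. Ranks add under direct sums whose summands are orthogonal at every party. So $x(\psi^{\otimes j}\oplus\phi^{\otimes j})/(js)$ tends to the maximum of these two points as $j\to\infty$.
\end{proof}

\subsection{Slater Determinants}

Give party $p$ a vector space $V_p$ of \emph{modes}. Write $V_L=\bigoplus_{p\in L}V_p$, $V=V_{[n]}$ and $d_L=\dim V_L$. The local state space of party $p$ is the exterior algebra $\Lambda V_p$, and the degree in it is the local \emph{particle number}. After ordering the parties, we identify
\begin{equation}\label{ident}
 \Lambda V_1\otimes\dots\otimes\Lambda V_n\cong\Lambda V,\qquad
 \xi_1\otimes\dots\otimes\xi_n\mapsto\xi_1\wedge\dots\wedge\xi_n .
\end{equation}
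Schmidt ranks of elements of $\Lambda V$ always refer to the ordinary tensor product on the left. The signs caused by reordering the factors cost at most a constant.

\begin{lem}\label{signs}
If $\psi\in\Lambda V$ is a sum of $s$ terms $\xi\wedge\eta$ with $\xi\in\Lambda V_L$ and $\eta\in\Lambda V_{L^c}$, then $r_L(\psi)\le2^ns$.
\end{lem}
\begin{proof}
Split $\xi$ and $\eta$ into components whose particle number has a definite parity at each party. There are at most $2^{|L|}\cdot2^{n-|L|}$ pairs of components. For such a pair $\xi',\eta'$, bringing the factors of $\xi'\wedge\eta'$ into the order of \eqref{ident} produces a sign that depends only on the parities. So $\xi'\wedge\eta'$ is a product vector across $L|L^c$.
\end{proof}

The \emph{Slater determinant} of a subspace $W\subset V$ with basis $w_1,\dots,w_N$ is $\omega(W)=w_1\wedge\dots\wedge w_N$. Up to a nonzero scalar it does not depend on the basis.

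\begin{lem}\label{modes}
Let $\alpha=\dim(W\cap V_L)$, $\beta=\dim(W\cap V_{L^c})$ and $\lambda=\dim W-\alpha-\beta$. Then
\[
 \omega(W)=\sum_{Q\subset[\lambda]}\xi_Q\wedge\eta_Q,\qquad
 \xi_Q\in\Lambda^{\alpha+|Q|}V_L,\quad\eta_Q\in\Lambda V_{L^c}.
\]
\end{lem}
\begin{proof}
Take bases of $W\cap V_L$ and $W\cap V_{L^c}$. Complete their union to a basis of $W$ by vectors $u_j+v_j$, $j\in[\lambda]$, with $u_j\in V_L$ and $v_j\in V_{L^c}$. Expand the wedge product of this basis, and let $Q$ record the factors from which $u_j$ is chosen.
\end{proof}

\section{Slater Determinants at Half Filling}\label{sec:half}

In this section $I$ is any cut with $d_I=d_{I^c}=N\ge1$, and $W\subset V$ is the graph of an invertible linear map $T:V_I\to V_{I^c}$. For $L\subset[n]$ define
\begin{equation}\label{mu}
 \mu(L)=\frac{d_L}{2}-\dim(W\cap V_L).
\end{equation}
The space $W\cap V_L$ projects injectively to both $V_{L\cap I}$ and $V_{L\setminus I}$, so $\mu(L)\ge0$. Since $d_L+d_{L^c}=2N$, the number $\lambda$ of Lemma \ref{modes} equals $\mu(L)+\mu(L^c)$.

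Across $I$, almost all of the rank of a large Slater determinant comes from configurations in which every party has about half of its modes occupied. Across another cut $L$, most of the terms in Lemma \ref{modes} have $|Q|\approx\lambda/2$, whereas half filling requires $|Q|\approx\mu(L)$. If $\mu(L)\ne\mu(L^c)$, the parties can therefore lower the rank across $L$ by local projections that hardly affect the rank across $I$.

To make this precise, let
\begin{equation}\label{Phi}
 \Phi(\mu,\nu)=(\mu+\nu)\log(\mu+\nu)-\mu\log\mu-\nu\log\nu\qquad(\mu,\nu\ge0).
\end{equation}
This function is continuous, homogeneous of degree one, and nondecreasing in each argument. It satisfies $\Phi(\mu,\mu)=2\mu$, and $\binom{q+q'}{q}\le2^{\Phi(q,q')}$ for integers $q,q'\ge0$.

\begin{thm}\label{halffilling}
Let $W$ be the graph of an invertible map $T:V_I\to V_{I^c}$ of rank $N$. There are pure states $\psi_k$, $k\ge1$, with
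\begin{equation}\label{targetrank}
 Nk-1\le\log r_I(\psi_k)\le Nk
\end{equation}
and, for every cut $L$,
\begin{equation}\label{otherranks}
 \log r_L(\psi_k)\le k\,\Phi\big(\mu(L),\mu(L^c)\big)+o(k)\qquad(k\to\infty).
\end{equation}
In particular, $\mathcal R_n$ contains a vector $x$ with $x_I=N$ and $x_L\le\Phi(\mu(L),\mu(L^c))$ for all $L$.
\end{thm}
\begin{proof}
Order the parties so that those in $I$ come first. Replace each $V_p$ by $V_p\otimes\C^k$, and put $\omega_k=\omega(W\otimes\C^k)$. Set $t=\sqrt{Nk}$. Let $\Pi_p$ be the projection of $\Lambda(V_p\otimes\C^k)$ onto the particle numbers $j$ with $|j-d_pk/2|\le t$. Define
\begin{equation}\label{state}
 \psi_k=(\Pi_1\otimes\dots\otimes\Pi_n)\,\omega_k .
\end{equation}

\emph{The cut $I$.} Let $u_1,\dots,u_{Nk}$ be a basis of $V_I\otimes\C^k$. The images $v_j$ of these vectors under $T\otimes\mathrm{id}$ form a basis of $V_{I^c}\otimes\C^k$, and
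\[
 \omega_k=\bigwedge_{j}(u_j+v_j)=\sum_{Q\subset[Nk]}\pm\Big(\bigwedge_{j\in Q}u_j\Big)\wedge\Big(\bigwedge_{j\notin Q}v_j\Big).
\]
The two factors run through bases of the respective exterior algebras. Because the parties in $I$ come first, the wedge between them is the tensor product across $I|I^c$. So $\omega_k$, viewed as a $2^{Nk}\times2^{Nk}$ matrix across this cut, is invertible.

Now write this matrix in the monomial bases that come from bases of the individual spaces $V_p\otimes\C^k$. In these bases the projections set certain rows and columns to zero. For a uniformly random row, the particle number of $p\in I$ is binomial with mean $d_pk/2$ and variance $d_pk/4$. By Chebyshev's inequality, the fraction of rows set to zero is at most
\[
 \sum_{p\in I}\frac{d_pk}{4t^2}=\frac14 .
\]
The same bound holds for the columns. Each such row or column lowers the rank by at most one. Hence $r_I(\psi_k)\ge2^{Nk}/2$, which proves \eqref{targetrank} and shows that $\psi_k\ne0$.

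\emph{The other cuts.} Let $\alpha=\dim(W\cap V_L)$ and $\lambda=\mu(L)+\mu(L^c)$. Lemma \ref{modes}, applied to $W\otimes\C^k$, writes $\omega_k$ as a sum of terms $\xi_Q\wedge\eta_Q$ with $Q\subset[\lambda k]$, where $\xi_Q$ has degree $\alpha k+|Q|$. Write $\Pi_L=\bigotimes_{p\in L}\Pi_p$. The projections depend only on the local particle numbers, so
\[
 \psi_k=\sum_{Q\subset[\lambda k]}(\Pi_L\xi_Q)\wedge(\Pi_{L^c}\eta_Q).
\]
The image of $\Pi_L$ is spanned by monomials whose total degree is within $nt$ of $d_Lk/2$. By \eqref{mu}, the vector $\Pi_L\xi_Q$ therefore vanishes unless $\big||Q|-\mu(L)k\big|\le nt$. Lemma \ref{signs} gives
\[
 r_L(\psi_k)\le2^n\sum_{q}\binom{\lambda k}{q}
 \le2^n(\lambda k+1)\max_q\,2^{k\Phi(q/k,\ \lambda-q/k)},
\]
where $q$ runs over the integers in $[0,\lambda k]$ with $|q-\mu(L)k|\le nt$. Since $nt/k\to0$ and $\Phi$ is continuous, this proves \eqref{otherranks}.

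The vectors $x(\psi_k)/k$ form a bounded sequence in $\mathcal R_n$. Any limit point has the properties in the last statement.
\end{proof}

The saving is largest when the two sides of a cut are very unequal. If $\mu(L)=1$ and $\mu(L^c)=m$, then $\lambda=m+1$, while
\begin{equation}\label{Phi1m}
 \Phi(1,m)=\log\frac{(m+1)^{m+1}}{m^m}<\log\big(e(m+1)\big).
\end{equation}

\section{A Shearer-Type Inequality that Fails for Ranks}\label{sec:violation}

From now on the parties and the sets $I,J,M_i,G_i$ are those of \eqref{sets}.

\subsection{The Inequality}

\begin{prop}\label{valid}
Every $f\in\Xi^p_{4m+2}$ satisfies \eqref{ineq}.
\end{prop}
\begin{proof}
Let $J_0=J$ and $J_i=J_{i-1}\cup G_i$. Then $J_{i-1}\cap G_i=M_i$, so submodularity gives
\[
 f(J_{i-1})+f(G_i)\ge f(J_i)+f(M_i)\qquad(1\le i\le m).
\]
The complement of $J_m$ is $M_0$. Summing over $i$ and using symmetry yields
\begin{equation}\label{step1}
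 f(J)+\sum_{i=1}^mf(G_i)\ge\sum_{i=0}^mf(M_i).
\end{equation}
Since $I=M_i\sd(I\sd M_i)$, Lemma \ref{triangle} gives
\begin{equation}\label{step2}
 f(M_i)\ge f(I)-f(I\sd M_i)\qquad(0\le i\le m).
\end{equation}
Insert these $m+1$ bounds into \eqref{step1}.
\end{proof}

\subsection{The State}

Give one mode to each of $A_i,B_i,C_i,D_i$, and $m$ modes to each of $E$ and $F$. Then $N=3m$. Write a vector of $V_I$ as $(\mathbf a,\mathbf c,\mathbf e)$ and a vector of $V_{I^c}$ as $(\mathbf b,\mathbf d,\mathbf f)$, with all six components in $\C^m$. Party $A_i$ holds the coordinate $\mathbf a_i$, and likewise for $B_i$, $C_i$ and $D_i$. Party $E$ holds $\mathbf e$ and party $F$ holds $\mathbf f$.

Let $\one\in\C^m$ be the all-ones vector and $P=\one\one^{\mathsf T}$ the all-ones matrix. Define
\begin{equation}\label{T}
\begin{aligned}
 \sigma=\sigma(\mathbf a,\mathbf c,\mathbf e)&=P\mathbf a+(\mathbf c-P\mathbf c)+\mathbf e,\\
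 (\mathbf b,\mathbf d,\mathbf f)=T(\mathbf a,\mathbf c,\mathbf e)&=(\mathbf a-\sigma,\ \mathbf c-\sigma,\ \mathbf e-\sigma).
\end{aligned}
\end{equation}
For every $\mathbf v\in\C^m$ we have $\sigma(\mathbf v,\mathbf v,\mathbf v)=2\mathbf v$. Hence $\sigma(\mathbf b,\mathbf d,\mathbf f)=-\sigma(\mathbf a,\mathbf c,\mathbf e)$, and $T^2$ is the identity as a $3m\times3m$ matrix. In particular $T$ is invertible, and its graph $W$ is invariant under the exchange of $(\mathbf a,\mathbf c,\mathbf e)$ with $(\mathbf b,\mathbf d,\mathbf f)$.

\begin{lem}\label{table}
For this subspace $W$ and $1\le i\le m$, the following bounds hold.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cc|cc|cc|c}
 L & d_L & d_{L^c} & \dim W\cap V_L & \dim W\cap V_{L^c} & \mu(L) & \mu(L^c) & \Phi(\mu(L),\mu(L^c))\\\hline
 J & 2m & 4m & \ge m-1 & \ge m & \le1 & \le m & \le\Phi(1,m)\\
 G_i & 4 & 6m-4 & \ge0 & \ge3m-3 & \le2 & \le1 & \le\log\frac{27}{4}\\
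 I\sd M_i & 3m & 3m & \ge1 & \ge1 & \le\frac{3m}2-1 & \le\frac{3m}2-1 & \le3m-2\\
 I\sd M_0 & 3m & 3m & \ge m & \ge m & \le\frac m2 & \le\frac m2 & \le m
\end{array}
\]
\end{lem}
\begin{proof}
The last three columns follow from the preceding ones by \eqref{mu} and the monotonicity of $\Phi$. It remains to exhibit the vectors of $W$.

\emph{The cut $J$.} If $\mathbf c=\mathbf e=0$ and $\sum_j\mathbf a_j=0$, then $\sigma=0$ and $\mathbf d=\mathbf f=0$. This gives an $(m-1)$-dimensional subspace supported on $J$. If $\mathbf a=0$ and $\mathbf e=P\mathbf c-\mathbf c$, with $\mathbf c$ arbitrary, then $\sigma=0$ and $\mathbf b=0$. This gives an $m$-dimensional subspace supported on $J^c$.

\emph{The cut $G_i$.} The three linear conditions $\mathbf a_i=\mathbf c_i=\sigma_i=0$ imply $\mathbf b_i=\mathbf d_i=0$. They define a subspace of $W$ of dimension at least $3m-3$ that is supported on $G_i^c$.

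\emph{The cut $I\sd M_i$.} Its complement consists of $A_i$, the $B_j$ with $j\ne i$, all the $D_j$, and $F$. Let $\mathbf a$ be the $i$th unit vector and $\mathbf c=\mathbf e=0$. Then $\sigma=\one$, so $\mathbf b_i=0$. This is a nonzero vector of $W$ supported on $(I\sd M_i)^c$. The exchange symmetry of $W$ turns it into one supported on $I\sd M_i$.

\emph{The cut $I\sd M_0$.} Its complement consists of all the $B_j$, all the $D_j$, and $E$. If $\mathbf a=\mathbf c=0$ and $\mathbf e$ is arbitrary, then $\sigma=\mathbf e$ and $\mathbf f=0$. This gives an $m$-dimensional subspace supported on $(I\sd M_0)^c$. The exchange symmetry gives one supported on $I\sd M_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The first statement is Proposition \ref{valid}. Let $\psi_k$ be the states that Theorem \ref{halffilling} assigns to the map \eqref{T}, and put $f(L)=\log r_L(\psi_k)$. By \eqref{targetrank}, the left side of \eqref{ineq} is at least $(m+1)(3mk-1)$. By \eqref{otherranks} and Lemma \ref{table}, the right side is at most
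\[
 k\Big(\Phi(1,m)+m\log\frac{27}{4}+m(3m-2)+m\Big)+o(k).
\]
As $3m(m+1)-m(3m-2)-m=4m$, the difference is at least
\[
 k\Big(4m-m\log\frac{27}4-\Phi(1,m)\Big)-o(k)=k\Delta_m-o(k).
\]
For $m=3$,
\[
 2^{\Delta_3}=\Big(\frac{64}{27}\Big)^3\cdot\frac{27}{256}=\frac{1024}{729}>1 .
\]
Finally, $\Delta_m/m=\log(64/27)-\Phi(1/m,1)$ is nondecreasing in $m$, so $\Delta_m>0$ for all $m\ge3$.
\end{proof}

\subsection{Consequences}

\begin{cor}\label{nomodel}
Let $n\ge14$. Then Question \ref{question} has a negative answer, and
\[
 \mathcal R_n\not\subset(\Xi_n^p)^{\max}.
\]
Moreover, the log-rank vectors of direct sums of flat states, with summands orthogonal at every party, generate a closed cone strictly smaller than $\mathcal R_n$.
\end{cor}
\begin{proof}
Take $m=3$. For $n>14$, group the additional parties with $F$ in \eqref{ineq}, and give them one-dimensional state spaces in $\psi_k$. The resulting inequality is of Shearer type and holds on $\Xi_n^p$. By Proposition \ref{maxhull} it holds on $(\Xi_n^p)^{\max}$, and by Theorem \ref{main} it fails on $\mathcal R_n$.

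For the last statement, write the inequality as $r_I\le\prod_Lr_L^{1/4}$, where $L$ runs over the eight cuts on its right side. Flat states satisfy it, because their log-ranks are entropies. For any number of flat states $\phi_j$, H\"older's inequality gives
\[
 \sum_jr_I(\phi_j)\le\sum_j\prod_Lr_L(\phi_j)^{1/4}
 \le\Big(\sum_j\prod_Lr_L(\phi_j)^{1/8}\Big)^2
 \le\prod_L\Big(\sum_jr_L(\phi_j)\Big)^{1/4}.
\]
So their direct sum satisfies it too.
\end{proof}

The classical argument for \eqref{classical} flattens one marginal without increasing any support. For $\psi_k$, no state can play the role of the flattened one, and the obstruction at the cut $J$ grows with $m$.

\begin{cor}\label{exponential}
Fix $m\ge3$ and let $k$ be sufficiently large. Then
\[
 \log r_J(\psi_k)\le k\log(3m+3).
\]
Let $\phi$ be any pure state of the same parties, in any local dimensions, whose entropies satisfy
\[
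 S(I)\ge\log r_I(\psi_k),\qquad
 S(L)\le\log r_L(\psi_k)\ \text{ for }L\in\{G_1,\dots,G_m,\ I\sd M_0,\dots,I\sd M_m\}.
\]
Then the entropy of $\phi$ across $J$ is at least $6mk/5$.
\end{cor}
\begin{proof}
The first bound follows from \eqref{otherranks}, Lemma \ref{table} and \eqref{Phi1m}, since $e<3$. For the second, apply Proposition \ref{valid} to the entropies of $\phi$:
\[
 S(J)\ge(m+1)(3mk-1)-k\Big(m\log\frac{27}4+m(3m-2)+m\Big)-o(k)
 =mk\log\frac{64}{27}-o(k).
\]
The error term does not depend on $\phi$, and $\log(64/27)>1.24$.
\end{proof}

\begin{rem}
Step \eqref{step2} is valid for log-ranks. It is the theorem of Song, Chen, Sun and Hu \cite{SCSH} after grouping the parties into four blocks. So each of the cuts $M_0,\dots,M_m$ does have large rank in $\psi_k$, and an invertible filter on $M_i$ can turn any one of these log-ranks into an entropy without changing the ranks across $J,G_1,\dots,G_m$. Step \eqref{step1} needs all $m+1$ entropies to be large in the same state. Theorem \ref{main} shows that this cannot be arranged, although all $m+1$ rank bounds come from the rank of the single cut $I$.
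\end{rem}

\begin{rem}
The matrix \eqref{T} has integer entries and is its own inverse. In the monomial bases, the nonzero coefficients of $\psi_k$ are signed minors of $T\otimes\mathrm{id}$, hence integers. None of the rank estimates uses a property of $\C$. These integer tensors therefore violate \eqref{ineq} for large $k$ when ranks are taken over any field.
\end{rem}

\section{Summary and Open Questions}\label{summary}

The comparison of the rank cone with the von Neumann cone has given the following results.

\begin{itemize}
\item From fourteen parties on, strong subadditivity and purity imply Shearer-type inequalities that are false for Schmidt ranks. This happens neither classically nor for pure states of at most five parties.
\item From fourteen parties on, the rank cone cannot be built from Bell networks, stabilizer states or general flat states by direct sums.
\item Slater determinants at half filling supply points of the rank cone that none of these classes reaches. At one cut, the saving can be from order $m$ to order $\log m$ per unit of $k$, with $4m+2$ parties.
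\end{itemize}

I have not determined the rank cone for any $n\ge6$, and the following questions remain open.

\begin{itemize}
\item What is the smallest $n$ for which Question \ref{question} has a negative answer? By \cite{Cohen} and Theorem \ref{main}, it lies between six and fourteen.
\item Does every Shearer-type inequality for the von Neumann entropy hold for log-ranks after its whole right side is multiplied by an absolute constant? Corollary \ref{exponential} gives an unbounded factor at one cut only.
\item Does every linear inequality for log-ranks hold for the von Neumann entropy? This would be the quantum version of the other implication in \eqref{classical}, and the present construction does not decide it.
\item Is $\mathcal R_n$ polyhedral for every $n$? The binary entropy in Theorem \ref{halffilling} suggests that it may not be, but that theorem is only an inner bound.
\end{itemize}

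\end{document}
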